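# A SHORT PROOF OF THE TRAJECTORY-BASED SMALL-GAIN THEOREMS OF KARAFYLLIS AND JIANG

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the trajectory-based small-gain theorem of Karafyllis and Jiang for Input-to-Output Stability, and of its companion for systems without control inputs. The hypotheses are the original ones. In particular, finitely many inequalities in maximum form hold after a suitably bounded transient, and their gains satisfy the cyclic small-gain conditions. The proof replaces by zero every component that lies below the level allowed by the input. The remainder obeys an input-free inequality, and a passage to the limit shows that it decays uniformly. For the first theorem, the argument also removes two terms from the gain formula and gives an explicit weight for the initial time.

## 1. Introduction

A small-gain theorem derives the stability of a feedback system from estimates on its parts. For Sontag's Input-to-State Stability (ISS) property [13], the basic result is due to Jiang, Teel and Praly [4]. It has been extended to networks [2,5] and to abstract and infinite-dimensional systems [1,6,8,9,11,14]; see [3] for a recent survey.

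In population models, the required estimates may become valid only after the solution has reached a certain region. Karafyllis and Jiang [10] proved that Input-to-Output Stability (IOS) still follows if the transient is suitably bounded (Theorem 2.5 in [10]). They also proved a version without inputs (Theorem 2.6 in [10]) and applied it to a delayed chemostat. Their systems may be time-varying and need only a weak semigroup property. Their proof extends that of [9]: it constructs a settling time for each iterate of the gain map by induction, carries the input through every stage, and concludes by the stability characterizations of [6,7,8].

In more special settings, a passage to the limit is known to replace such an induction. Limits along single trajectories are used in [2,5]. The closest argument to ours is Mironchenko's [11], which takes suprema over bounded families of trajectories before the limit. It concerns ISS of time-invariant systems with the classical semigroup property and no transient. It treats large inputs by enlarging the gain (Lemma 3.7 in [11]) and concludes by a characterization of ISS from [12].

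In this work we prove both theorems of [10] from the definitions. From [11] we borrow the order of supremum and limit, and the use of an a priori bound for large inputs. The simplification comes from two further devices:

- Each component is cut off at the level allowed by the input, and the cut-off vector satisfies the small-gain inequality *without input*. This is a trajectory counterpart of the familiar threshold argument for ISS-Lyapunov functions [15].

- The explicit weight $1+c^2(t_0)$, where $c$ is the function of the initial time in the hypotheses, gives the non-uniform and the uniform IOS statements in one estimate.

Section 2 states the hypotheses and the theorems, which keep their numbers from [10]. Section 3 compares the proofs and the gains, and Section 4 concludes. All proofs are in Appendix A. Appendix B recalls the system-theoretic definitions.

**Notations** The following conventions are used.

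* $\Re_+=[0,+\infty)$ and $\mathbf 1=(1,\dots,1)'$. The symbol $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the norm of the state, input or output space.
* The symbol $\vee$ denotes the maximum. For vectors, inequalities, maxima and suprema are componentwise. We write $[V]_{[\theta,t]}:=\sup_{\theta\le\tau\le t}V(\tau)$.
* $K^+$ is the class of positive continuous functions on $\Re_+$. $\mathcal N_n$ is the class of continuous non-decreasing maps $\Re_+^n\to\Re_+$ that vanish at $0$.
* $KL$ is the class of continuous $\sigma:\Re_+^2\to\Re_+$ such that each $\sigma(\cdot,t)$ is increasing and vanishes at $0$, and each $\sigma(s,\cdot)$ is non-increasing with limit $0$.
* $\Gamma^{(k)}$ is the $k$-th iterate of $\Gamma$, and $\Gamma^{(0)}$ is the identity.

## 2. The Trajectory-Based Small-Gain Theorems

We begin with the condition on the gains.

**Definition 2.1:** A *gain map* is a map $\Gamma:\Re_+^n\to\Re_+^n$ of the form $\Gamma_i(v)=\max_j\gamma_{i,j}(v_j)$ with $\gamma_{i,j}\in\mathcal N_1$. We associate with it the continuous non-decreasing maps

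$$Q(y):=y\vee\Gamma(y)\vee\dots\vee\Gamma^{(n-1)}(y),\qquad P(s):=Q(\mathbf 1s).\tag{2.1}$$

Notice that $\Gamma(v\vee y)=\Gamma(v)\vee\Gamma(y)$, $P(s)\ge\mathbf 1s$ and $P(0)=0$.

**Definition 2.2:** A gain map satisfies the *cyclic small-gain conditions* if, for all distinct indices $i_1,\dots,i_k$ with $1\le k\le n$,

$$(\gamma_{i_1,i_2}\circ\gamma_{i_2,i_3}\circ\dots\circ\gamma_{i_k,i_1})(s)<s\quad\text{for all }s>0.\tag{2.2}$$

Two elementary lemmas are needed. Neither is new: the first is Proposition 2.9 and Remark 2.8 in [9], and the second is standard. Both are proved in Appendix A.

**Lemma 2.3:** *Let the gain map $\Gamma$ satisfy (2.2), and let $v,y\in\Re_+^n$. If $v\le y\vee\Gamma(v)$, then $v\le Q(y)$. Moreover, $\Gamma(Q(y))\le Q(y)$.*

**Lemma 2.4:** *Let $\Phi:\Re_+^2\to\Re_+$ be non-decreasing in its first argument and non-increasing in its second. Suppose that $\Phi(s,0)\to0$ as $s\to0^+$, and that $\Phi(s,\tau)\to0$ as $\tau\to+\infty$ for each $s$. Then $\Phi\le\tilde\sigma$ for some $\tilde\sigma\in KL$.*

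Throughout, $\Sigma=(\mathcal X,\mathcal Y,M_U,M_D,\phi,\pi,H)$ is a control system with the BIC property, and $0\in\mathcal X$ is a robust equilibrium point (see Appendix B). We are given a gain map $\Gamma$ and sets $S(t)\subseteq\mathcal X$ containing $0$. We are also given maps $V(t,x,u)\in\Re_+^n$ and $L(t,x)\in\Re_+$, defined for $t\ge0$, $x\in S(t)$, $u\in U$, with $V(t,0,0)=0$ and $L(t,0)=0$.

Each $(t_0,x_0,u,d)\in\Re_+\times\mathcal X\times M_U\times M_D$ determines a *trajectory* $x(t):=\phi(t,t_0,x_0,u,d)$, $t\in[t_0,t_{\max})$. Along it we write

$$Y(t):=H(t,x(t),u(t)),\qquad w(t):=\sup_{t_0\le\tau\le t}\|u(\tau)\|,$$

and, when $x(t)\in S(t)$, $V(t):=V(t,x(t),u(t))$ and $L(t):=L(t,x(t))$. The hypotheses of [10] then read as follows.

**(H1)** *There are $\sigma\in KL$ and $\zeta\in\mathcal N_1$ such that, along every trajectory with $x(t)\in S(t)$ on all of $[t_0,t_{\max})$, the functions $V(t)$ and $L(t)$ are locally bounded and*

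$$V(t)\le\mathbf 1\sigma(L(t_0),t-t_0)\vee\Gamma([V]_{[t_0,t]})\vee\mathbf 1\zeta(w(t)),\qquad t\in[t_0,t_{\max}).\tag{2.3}$$

**(H2)** *There are $\nu,c,\tilde c\in K^+$, $a,\eta,\tilde\eta,p^u,g^u\in\mathcal N_1$ and $p\in\mathcal N_n$ such that every trajectory has a sampling time $\xi\in[t_0,t_{\max})$ with $x(t)\in S(t)$ on $[\xi,t_{\max})$ and*

$$L(t)\le\nu(t-t_0)\vee c(t_0)\vee a(\|x_0\|)\vee p([V]_{[\xi,t]})\vee p^u(w(t)),\qquad t\in[\xi,t_{\max}),\tag{2.4}$$

$$\|x(t)\|\le\nu(t-t_0)\vee\tilde c(t_0)\vee a(\|x_0\|)\vee\tilde\eta(w(t)),\qquad t\in[t_0,\xi],\tag{2.5}$$

$$\xi\le t_0+a(\|x_0\|)+c(t_0),\tag{2.6}$$

$$\|Y(t)\|\le a(c(t_0)\|x_0\|)\vee\eta(w(t)),\qquad t\in[t_0,\xi],\tag{2.7}$$

$$L(\xi)\le a(c(t_0)\|x_0\|)\vee g^u(w(\xi)).\tag{2.8}$$

**(H3)** *There are $b\in\mathcal N_1$, $g\in\mathcal N_n$ and $\mu,\kappa\in K^+$ such that, for all $t\ge0$, $x\in S(t)$, $u\in U$,*

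$$\mu(t)\|x\|\le b\big(L(t,x)+g(V(t,x,u))+\kappa(t)\big).\tag{2.9}$$

**(H4)** *There is $q\in\mathcal N_n$ such that, for all $t\ge0$, $x\in S(t)$, $u\in U$,*

$$\|H(t,x,u)\|\le q(V(t,x,u)).\tag{2.10}$$

We fix one $\xi$ for each trajectory and call it the *entry time*. We also write $\sigma_0(s):=\sigma(s,0)$.

**Theorem 2.5 (Small-Gain Theorem for IOS):** *Assume (H1)–(H4) and the cyclic small-gain conditions. Define*

$$h(s):=\zeta(s)\vee\sigma_0(g^u(s))\vee\sigma_0(p^u(s)),\qquad\gamma(s):=\eta(s)\vee q(P(h(s))).\tag{2.11}$$

*Then $\Sigma$ is robustly forward complete (RFC), and there is $\tilde\sigma\in KL$ such that every trajectory satisfies*

$$\|Y(t)\|\le\tilde\sigma\big((1+c^2(t_0))\|x_0\|,\,t-t_0\big)\vee\gamma(w(t)),\qquad t\ge t_0.\tag{2.12}$$

*In particular, $\Sigma$ is IOS with gain $\gamma$. If $c$ is bounded, it is uniformly IOS (UIOS) with gain $\gamma$.*

**Remark:** The gain in Theorem 2.5 of [10] is $\eta(s)\vee q(G(s))$, where

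$$G(s)=P\Big(h(s)\vee\sigma_0\big(p(P(\sigma_0(g^u(s))))\big)\vee\sigma_0\big(p(P(\zeta(s)))\big)\Big).\tag{2.13}$$

Since $G(s)\ge P(h(s))$, the statement above contains that theorem.

For systems without inputs, less is required of the transient. The assumptions of the next theorem are (H3)–(H6) of [10], where $\tilde c=c$.

**Theorem 2.6 (Small-Gain Theorem for Robust Global Asymptotic Output Stability (RGAOS)):** *Let $U=\{0\}$. Assume the cyclic small-gain conditions and (H1)–(H4), with (2.7) omitted and (2.8) replaced by*

$$L(\xi)\le a(\|x_0\|)+c(t_0).\tag{2.14}$$

*Then $\Sigma$ is RGAOS. If $\Sigma$ is also $T$-periodic for some $T>0$, it is uniformly RGAOS (URGAOS).*

## 3. Examples and Discussions

The table shows what becomes of each ingredient of the original proof.

| Proof in [10] | Present proof |
|---|---|
| Five facts on gain maps, resting on the asymptotic stability of $v_{k+1}=\Gamma(v_k)$ | Lemma 2.3, by a pigeonhole argument; convergence of the iterates is not needed |
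| Induction on $\Gamma^{(k)}$ with recursive settling times and input terms, partly deferred to [9] | The limit of the input-free inequality (A.5) |
| Parallel uniform and non-uniform cases, concluded by Lemmas 2.16 and 2.17 of [8] | Inequality (A.8) and Lemma 2.4 |
| Lemma 3.3 of [6] and Lemma 3.5 of [7], for Theorem 2.6 | A direct choice of weight and Lemma 2.4 |

The last two terms of (2.13) disappear because $L$ has to be estimated only when some component of $V(t)$ exceeds its threshold. In that case the past of $V$ is bounded in terms of the initial data alone.

**Example 3.1:** Let $n=1$, $\sigma_0(s)=2s$, $\eta\equiv0$, and let $\zeta,g^u,p^u,q$ be the identity. If $p(s)=\lambda s$ with $\lambda\ge1$, then (2.13) gives the gain $4\lambda s$, whereas (2.11) gives $2s$. ◁

The next example shows that the term containing $p^u$ cannot in general be deleted as well.

**Example 3.2:** Let $\mathcal X=\Re^2$ with the maximum norm, $U=\Re$ and $Y=x_1$. The sampling times are $t_0,t_0+1,\dots$, and the state is constant between them. At each sampling time $t>t_0$ it jumps according to

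$$(x_1,x_2)\mapsto\begin{cases}(x_1,\ |x_2|-1),&|x_2|\ge1,\\ (x_1/2,\ u(t)),&|x_2|<1.\end{cases}$$

Take $S(t)=\mathcal X$, $V=|x_1|$, $L=\|x\|$ and $\xi=t_0$. Then $L(t)\le\|x_0\|\vee w(t)$, and $x_1$ is halved no later than $t_0+L(t_0)+1$. Hence the hypotheses of Theorem 2.5 hold with

$$\Gamma(v)=v/2,\qquad\sigma(s,\tau)=s\exp(s+1-\tau),$$

with $a,b,q,p^u$ the identity, $\nu=c=\tilde c=\mu=\kappa\equiv1$ and $\zeta=\eta=\tilde\eta=g^u=p=g\equiv0$.

Deleting $p^u$ from (2.11) would give the gain zero. However, for $t_0=0$, $x_0=(1,0)$ and $u\equiv N$, where $N$ is any positive integer, we have $Y(N+1)=1/2$. So the system is not IOS with gain zero. ◁

## 4. Conclusions

Under the hypotheses of [10], cutting off $V$ at the level allowed by the input reduces the small-gain argument to a uniform bound and the implication $z\le\Gamma(z)\Rightarrow z=0$. Both main theorems of [10] follow, and the IOS gain turns out not to depend on $p$. The cut-off relies on the maximum form of (2.3); we make no claim for inequalities in sum form.

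## Appendix A-Proofs of Theorem 2.5 and Theorem 2.6

**Proof of Lemma 2.3:** Suppose that $v_{i_0}>Q_{i_0}(y)$ for some $i_0$. We choose $i_1,\dots,i_n$ such that

$$0<v_{i_k}\le\gamma_{i_k,i_{k+1}}(v_{i_{k+1}}),\qquad k=0,\dots,n-1.$$

Let $i_0,\dots,i_k$ be chosen, with $k\le n-1$. If $v_{i_k}\le y_{i_k}$, composing the earlier inequalities would give $v_{i_0}\le\Gamma^{(k)}_{i_0}(y)\le Q_{i_0}(y)$. Hence $v_{i_k}>y_{i_k}\ge0$, and row $i_k$ of $v\le y\vee\Gamma(v)$ supplies $i_{k+1}$.

Two of the $n+1$ indices coincide. The first repetition gives a cycle that violates (2.2). Thus $v\le Q(y)$.

For the second assertion, put $v:=y\vee\Gamma(Q(y))$. Monotonicity gives $v\ge Q(y)$, and hence $v\le y\vee\Gamma(v)$. By the first assertion, $v\le Q(y)$. ◁

**Proof of Lemma 2.4:** Put $\Phi(s,\tau):=\Phi(s,0)$ for $\tau<0$. Define $\tilde\sigma(0,\tau):=0$ and

$$\tilde\sigma(s,\tau):=s\exp(-\tau)+\frac1s\int_s^{2s}\!\int_{\tau-1}^{\tau}\Phi(\lambda,\vartheta)\,d\vartheta\,d\lambda,\qquad s>0.$$

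The second term is continuous for $s>0$, because $\Phi$ is locally bounded. It equals $\int_1^2\int_0^1\Phi(\lambda s,\tau-\vartheta)\,d\vartheta\,d\lambda$. It therefore has the monotonicity of $\Phi$ and lies between $\Phi(s,\tau)$ and $\Phi(2s,\tau-1)$. These bounds give $\Phi\le\tilde\sigma$, continuity at $s=0$, and decay as $\tau\to+\infty$. The first term makes $\tilde\sigma$ strictly increasing in $s$. ◁

**Proof of Theorem 2.5:** Put $\ell:=a(c(t_0)\|x_0\|)$, so that $L(\xi)\le\ell\vee g^u(w(\xi))$. There are four steps.

<u>Step 1:</u> We bound $V$ and show that $\Sigma$ is RFC.

Restart a trajectory at a sampling time $\theta\ge\xi$. The weak semigroup property and (H1) give

$$V(t)\le\mathbf 1\sigma(L(\theta),t-\theta)\vee\Gamma([V]_{[\theta,t]})\vee\mathbf 1\zeta(w(t)),\qquad t\in[\theta,t_{\max}).\tag{A.1}$$

(If $t_{\max}<+\infty$, we need this only for $\theta=\xi$. The restarted trajectory is then unbounded on $[\xi,t_{\max})$, by BIC and (2.5). By (2.5) again, its own entry time precedes $t_{\max}$. So it lies in $S(t)$ for as long as it exists, as (H1) requires.)

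Take $\theta=\xi$ and pass to the supremum over $[\xi,t]$, which is finite by (H1). This gives

$$[V]_{[\xi,t]}\le\mathbf 1\big(\sigma_0(\ell)\vee h(w(t))\big)\vee\Gamma([V]_{[\xi,t]}).$$

By Lemma 2.3,

$$[V]_{[\xi,t]}\le P\big(\sigma_0(\ell)\vee h(w(t))\big),\qquad t\in[\xi,t_{\max}).\tag{A.2}$$

Suppose that $t<t_{\max}$ and that $t$, $\|x_0\|$ and $w(t)$ are at most $N$. Then $\|x(t)\|$ is bounded by a constant depending only on $N$. For $t\le\xi$ this follows from (2.5). For $t\ge\xi$, (A.2) bounds $V$, then (2.4) bounds $L$, and then (2.9) bounds the state. Since inputs are locally bounded, BIC gives $t_{\max}=+\infty$. The same bound gives RFC.

<u>Step 2:</u> We remove the input from (A.1).

For $t\ge\xi$ and $i=1,\dots,n$, define

$$Z_i(t):=\begin{cases}V_i(t),&\text{if }V_i(t)>P_i(h(w(t))),\\0,&\text{otherwise.}\end{cases}$$

Since $w$ is non-decreasing, $[V]_{[\theta,t]}\le[Z]_{[\theta,t]}\vee P(h(w(t)))$. Insert this in (A.1), and use $\Gamma(P(s))\le P(s)$ and $\mathbf 1\zeta(s)\le P(h(s))$. We obtain

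$$V(t)\le\mathbf 1\sigma(L(\theta),t-\theta)\vee\Gamma([Z]_{[\theta,t]})\vee P(h(w(t))).$$

In a row with $Z_i(t)\ne0$, the last term is strictly smaller than the left-hand side and can be deleted. Therefore, for every sampling time $\theta\ge\xi$,

$$Z(t)\le\mathbf 1\sigma(L(\theta),t-\theta)\vee\Gamma([Z]_{[\theta,t]}),\qquad t\ge\theta.\tag{A.3}$$

<u>Step 3:</u> We show that $Z$ decays uniformly.

Fix $R>0$ and consider all trajectories with $c(t_0)\vee\|x_0\|\le R$, with no restriction on $u$ or $d$. (A supremum over an empty family is $0$.) By (2.6), one constant $m$ bounds $\ell$, $c(t_0)$, $a(\|x_0\|)$ and $\xi-t_0$ on this family.

If $Z(t)\ne0$, then (A.2) forces $h(w(t))<\sigma_0(m)$. Using (A.2) again, together with $h\ge\sigma_0\circ p^u$, we get

$$Z(t)\ne0\quad\Longrightarrow\quad[V]_{[\xi,t]}\le B:=P(\sigma_0(m))\ \text{ and }\ p^u(w(t))\le m.\tag{A.4}$$

For $\tau\ge m$, let $z(\tau)$ be the supremum of $Z(t)$ over the family and over $t\ge t_0+\tau$. The function $z$ is non-increasing, and $z\le B$ by (A.4). Hence it has a limit $z_*\in\Re_+^n$.

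Let $r$ be the constant of the weak semigroup property, and let $\tau\ge m$ and $\tau'\ge\tau+r$. Each trajectory of the family has a sampling time $\theta\in[t_0+\tau,t_0+\tau+r]$, and $\theta\ge\xi$. If $t\ge t_0+\tau'$ and $Z(t)\ne0$, then (2.4) and (A.4) give

$$L(\theta)\le C_\tau:=m\vee p(B)\vee\max_{[0,\tau+r]}\nu .$$

Consequently (A.3) yields

$$z(\tau')\le\mathbf 1\sigma(C_\tau,\tau'-\tau-r)\vee\Gamma(z(\tau)).\tag{A.5}$$

Let $\tau'\to+\infty$ and then $\tau\to+\infty$. We find $z_*\le\Gamma(z_*)$, so $z_*=0$ by Lemma 2.3 with $y=0$.

Now cut off the output in the same way: put $e(t):=\|Y(t)\|$ if $\|Y(t)\|>\gamma(w(t))$, and $e(t):=0$ otherwise. For $t\ge\xi$ we have $V(t)\le P(|Z(t)|\vee h(w(t)))$, so (2.10) gives $e(t)\le q(P(|Z(t)|))$. Hence, for every $R>0$,

$$E_R(\tau):=\sup\{e(t):\ c(t_0)\vee\|x_0\|\le R,\ t\ge t_0+\tau\}\to0\quad\text{as }\tau\to+\infty.\tag{A.6}$$

Here and below, suprema run over all trajectories and times that meet the stated conditions.

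<u>Step 4:</u> We derive (2.12).

Let $\alpha:=a\vee(q\circ P\circ\sigma_0\circ a)\in\mathcal N_1$. Using (2.7) for $t\le\xi$, and (A.2) with (2.10) for $t\ge\xi$, we obtain $e(t)\le\alpha(c(t_0)\|x_0\|)$ for all $t\ge t_0$. Put $\beta:=1+c^2$ and

$$\Phi(s,\tau):=\sup\{e(t):\ \beta(t_0)\|x_0\|\le s,\ t\ge t_0+\tau\}.\tag{A.7}$$

This function is non-decreasing in $s$ and non-increasing in $\tau$. Since $\beta\ge c$, it satisfies $\Phi(s,\tau)\le\alpha(s)$.

Let $R>s$ and $\beta(t_0)\|x_0\|\le s$. If $c(t_0)\le R$, the trajectory is covered by (A.6). If $c(t_0)>R$, then $c(t_0)\|x_0\|\le s/R$. Therefore

$$\Phi(s,\tau)\le E_R(\tau)\vee\alpha(s/R).\tag{A.8}$$

Letting $\tau\to+\infty$ and then $R\to+\infty$ shows that $\Phi(s,\tau)\to0$ as $\tau\to+\infty$. Lemma 2.4 gives $\tilde\sigma\in KL$ with $\Phi\le\tilde\sigma$. Since $\|Y(t)\|\le e(t)\vee\gamma(w(t))$, this proves (2.12).

Finally, $\gamma\in\mathcal N_1$ implies $\gamma(w(t))=\sup_{t_0\le\tau\le t}\gamma(\|u(\tau)\|)$, so (2.12) gives IOS. If $c$ is bounded, replacing $\tilde\sigma(s,\tau)$ by $\tilde\sigma(s\sup\beta,\tau)$ gives UIOS. ◁

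**Proof of Theorem 2.6:** Steps 1–3 above do not use (2.7). They use only two properties of $\ell$: that $L(\xi)\le\ell\vee g^u(w(\xi))$, and that $\ell$ is bounded when $c(t_0)$ and $\|x_0\|$ are bounded. They therefore apply with $\ell:=a(\|x_0\|)+c(t_0)$ and $\eta\equiv0$. Thus $\Sigma$ is RFC and (A.6) holds, where now $w\equiv0$ and $e=\|Y\|$.

For $k>0$, define

$$F_k(s,\tau):=\sup\{\|Y(t)\|:\ t_0\le k,\ \|x_0\|\le s,\ t\ge t_0+\tau\}.$$

This function has the monotonicity required in Lemma 2.4. It also satisfies the other hypotheses of that lemma:

- It tends to $0$ as $\tau\to+\infty$, by (A.6), because $c$ is bounded on $[0,k]$.
- It is finite. Large values of $t-t_0$ are covered by the previous item. Bounded values are covered by RFC, since $H$ maps bounded sets to bounded sets.
- $F_k(s,0)\to0$ as $s\to0^+$. Indeed, given $\varepsilon>0$, choose $\tau$ with $F_k(1,\tau)\le\varepsilon$. By continuity of $H$ and compactness of $[0,k+\tau]$, there is $\rho>0$ with $\|H(t,x,0)\|\le\varepsilon$ for $t\le k+\tau$ and $\|x\|\le\rho$. Since the equilibrium is robust, there is $\delta\in(0,1]$ such that $\|x(t)\|\le\rho$ on $[t_0,t_0+\tau]$ whenever $t_0\le k$ and $\|x_0\|\le\delta$. Hence $F_k(\delta,0)\le\varepsilon$.

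If $\Sigma$ is $T$-periodic, every initial time can be shifted into $[0,T]$. Lemma 2.4 applied to $F_T$ then gives URGAOS.

In general, for $k=1,2,\dots$ choose $\delta_k\in(0,1]$ with $F_k(\delta_k,0)\le1/k$. Choose $\beta\in K^+$ with $\beta\ge k/\delta_k$ on $[k-1,k]$ for every $k$, and define $\Phi$ by (A.7) with this $\beta$. For every integer $N>s$,

$$\Phi(s,\tau)\le F_N(s,\tau)\vee\frac1N .$$

To see this, let $\beta(t_0)\|x_0\|\le s$. If $t_0\le N$, we use $\|x_0\|\le s$. Otherwise $t_0\in(k-1,k]$ for some $k>N$, and then $\|x_0\|\le\delta_k$, so that $\|Y(t)\|\le1/k$.

As $N$ is arbitrarily large, $\Phi$ satisfies the hypotheses of Lemma 2.4. This gives RGAOS. ◁

## Appendix B-Basic Notions

The definitions below come from [7,8] and are those used in [10].

**Control system:** A system $\Sigma=(\mathcal X,\mathcal Y,M_U,M_D,\phi,\pi,H)$ has normed state and output spaces $\mathcal X$ and $\mathcal Y$. The set $M_U$ consists of locally bounded inputs $u:\Re_+\to U$ and contains the zero input; here $U$ is a subset of a normed space and $0\in U$. The set $M_D$ consists of the allowed disturbances. The output map $H:\Re_+\times\mathcal X\times U\to\mathcal Y$ is continuous and maps bounded sets to bounded sets.

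For each $(t_0,x_0,u,d)$, the state $x(t)=\phi(t,t_0,x_0,u,d)$ is defined on a non-degenerate interval starting at $t_0$. It satisfies $x(t_0)=x_0$ and depends on $(u,d)$ only through their values on $[t_0,t]$. The set $\pi(t_0,x_0,u,d)\subseteq[t_0,+\infty)$ of *sampling times* contains $t_0$.

The *weak semigroup property* is assumed. For some $r>0$, common to all trajectories:

1. If $x(t)$ is defined and $\theta\le t$ is a sampling time, then $\phi(t,\theta,x(\theta),u,d)=x(t)$.
2. If $t\ge t_0$ and $x(t+r)$ is defined, then $[t,t+r]$ contains a sampling time.
3. A trajectory restarted at a sampling time $\theta$ has as its sampling times the original ones in $[\theta,+\infty)$.

**The BIC and RFC properties:** $\Sigma$ has the *Boundedness-Implies-Continuation* (BIC) property if every trajectory has a domain of the form $[t_0,t_{\max})$ and is unbounded when $t_{\max}<+\infty$. It is *RFC* if, in addition, for every $N\ge0$ the states $x(t)$ are uniformly bounded over all $d\in M_D$ and all data for which $t_0$, $t-t_0$, $\|x_0\|$ and $\sup\|u\|$ are at most $N$.

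**Robust equilibrium point:** The point $0\in\mathcal X$ is a *robust equilibrium point* if $H(t,0,0)\equiv0$, if zero initial state and zero input give the zero trajectory, and if the following holds. For all $\varepsilon>0$ and $k,\tau\ge0$ there is $\delta>0$ such that, whenever $t_0\le k$, $\|x_0\|+\sup\|u\|<\delta$ and $d\in M_D$, the trajectory exists on $[t_0,t_0+\tau]$ and satisfies $\|x(t)\|<\varepsilon$ there.

**Periodicity:** Of the definition of a *$T$-periodic* system (Definition 2.2 in [8]) we use only the following. The map $H$ is $T$-periodic in $t$. For every integer $k\ge0$ with $kT\le t_0$, the shifted signals $u(\cdot+kT)$ and $d(\cdot+kT)$ are allowed, and

$$\phi(t,t_0,x_0,u,d)=\phi\big(t-kT,\,t_0-kT,\,x_0,\,u(\cdot+kT),\,d(\cdot+kT)\big).$$

**IOS, UIOS, RGAOS and URGAOS:** An RFC system for which $0$ is a robust equilibrium point is *IOS with gain* $\gamma\in\mathcal N_1$ if there are $\tilde\sigma\in KL$ and $\beta\in K^+$ such that every trajectory satisfies

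$$\|Y(t)\|\le\tilde\sigma(\beta(t_0)\|x_0\|,t-t_0)+\sup_{t_0\le\tau\le t}\gamma(\|u(\tau)\|),\qquad t\ge t_0.$$

It is *UIOS* if one can take $\beta\equiv1$. When $U=\{0\}$, these properties are called *RGAOS* and *URGAOS*, respectively.

## References

Numbered results of [9,10,11] are quoted from the arXiv versions.

[1] Bao, A., T. Liu, Z.-P. Jiang and L. Zhang, "A Nonlinear Small-Gain Theorem for Large-Scale Infinite-Dimensional Systems", *Journal of Systems Science and Complexity*, 31, 2018, 188-199.

[2] Dashkovskiy, S., B. S. Rüffer and F. R. Wirth, "An ISS Small-Gain Theorem for General Networks", *Mathematics of Control, Signals and Systems*, 19, 2007, 93-122.

[3] Jiang, Z.-P. and T. Liu, "Three Decades of the Nonlinear ISS Small-Gain Theorem: Theory, Methodologies and Applications", arXiv:2612.33852, 2026.

[4] Jiang, Z.-P., A. R. Teel and L. Praly, "Small-Gain Theorem for ISS Systems and Applications", *Mathematics of Control, Signals and Systems*, 7, 1994, 95-120.

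[5] Jiang, Z.-P. and Y. Wang, "A Generalization of the Nonlinear Small-Gain Theorem for Large-Scale Complex Systems", *Proceedings of the 7th World Congress on Intelligent Control and Automation*, Chongqing, 2008, 1188-1193.

[6] Karafyllis, I., "The Non-Uniform in Time Small-Gain Theorem for a Wide Class of Control Systems with Outputs", *European Journal of Control*, 10(4), 2004, 307-322.

[7] Karafyllis, I., "A System-Theoretic Framework for a Wide Class of Systems I: Applications to Numerical Analysis", *Journal of Mathematical Analysis and Applications*, 328(2), 2007, 876-899.

[8] Karafyllis, I. and Z.-P. Jiang, "A Small-Gain Theorem for a Wide Class of Feedback Systems with Control Applications", *SIAM Journal on Control and Optimization*, 46(4), 2007, 1483-1517.

[9] Karafyllis, I. and Z.-P. Jiang, "A Vector Small-Gain Theorem for General Nonlinear Control Systems", arXiv:0904.0755, 2009.

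[10] Karafyllis, I. and Z.-P. Jiang, "New Results in Trajectory-Based Small-Gain with Application to the Stabilization of a Chemostat", arXiv:1002.4489, 2010.

[11] Mironchenko, A., "Small Gain Theorems for General Networks of Heterogeneous Infinite-Dimensional Systems", *SIAM Journal on Control and Optimization*, 59(2), 2021, 1393-1419; arXiv:1901.03747.

[12] Mironchenko, A. and F. Wirth, "Characterizations of Input-to-State Stability for Infinite-Dimensional Systems", *IEEE Transactions on Automatic Control*, 63(6), 2018, 1692-1707.

[13] Sontag, E. D., "Smooth Stabilization Implies Coprime Factorization", *IEEE Transactions on Automatic Control*, 34, 1989, 435-443.

[14] Sontag, E. D. and B. Ingalls, "A Small-Gain Theorem with Applications to Input/Output Systems, Incremental Stability, Detectability, and Interconnections", *Journal of the Franklin Institute*, 339, 2002, 211-229.

[15] Sontag, E. D. and Y. Wang, "On Characterizations of the Input-to-State Stability Property", *Systems and Control Letters*, 24(5), 1995, 351-359.
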